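Claude

*Autonomous unpublished manuscript*

*Research Article*

# Averaged Resolvents of Finite Families of Variational Inequality and Equilibrium Problems: Lattice Cones and Obstacle Sets

We ask when an average, taken through the duality mapping $J$, of resolvents of continuous monotone variational inequalities on a closed convex set $C$ is always the resolvent of a single problem on $C$. Let the Banach space be uniformly smooth and strictly convex with the Kadec-Klee property, and let $\dim C\ge 2$. A single equilibrium problem always suffices if and only if $J$ is affine on $C$. If $C$ has an extreme point modulo its lineality space, a single continuous monotone variational inequality always suffices if and only if, in addition, $C$ is a translated cone whose dual cone defines a vector lattice with continuous lattice operations. For arbitrary closed convex subsets of a Hilbert space, the version with Lipschitz mappings and uniformly controlled constants holds exactly for one-sided $L^2$ obstacle sets, up to affine isomorphism.

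## 1. Introduction

In what follows, $E$ is a real uniformly smooth and strictly convex Banach space with the Kadec-Klee property, $J:E\to E^*$ is its normalized duality mapping, and $C\subset E$ is nonempty, closed and convex. We write
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad d(x,y)=\langle x-y,Jx-Jy\rangle. \tag{1.1}$$
The standard conditions on a bifunction $f:C\times C\to\mathbb R$ are that, for all $x,y,z\in C$,

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f((1-t)x+tz,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Condition (A3′), which is stronger than (A3), requires each $f(\cdot,y)$ to be continuous. For $\xi\in E^*$, let $R_f\xi$ be the point $z\in C$ with
$$f(z,y)+\langle y-z,Jz-\xi\rangle\ge0,\quad\forall y\in C. \tag{1.2}$$
For a continuous monotone mapping $A:C\to E^*$, we put $R_A=R_f$, where $f(x,y)=\langle y-x,Ax\rangle$. The usual resolvents with parameter $r>0$ are $R_{rf}J$ and $R_{rA}J$, so we absorb $r$ into $f$ and $A$. *Weights* are positive numbers with sum $1$.

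In 2011, Zegeye and Shahzad [1] treated finite families of equilibrium and variational inequality problems by using their resolvents cyclically. Wang and Zhou [2] used all the resolvents at once. For bifunctions satisfying (A1), (A2), (A3′), and (A4), their hybrid projection scheme computes at each step
$$u_n=\sum_{i}\lambda_{2,i}JR_{f_i}Jx_n,\qquad w_n=\sum_{i}\lambda_{3,i}JR_{A_i}Jx_n. \tag{1.3}$$
They obtained the scheme for one bifunction and one mapping as a corollary. It is natural to ask whether the implication can be reversed, that is, whether there are always a single $f$ and a single $A$ on the same set $C$ such that
$$JR_f=\sum_{i=1}^N\lambda_iJR_{f_i}, \tag{1.4}$$
$$JR_A=\sum_{i=1}^N\lambda_iJR_{A_i}. \tag{1.5}$$

The closest earlier work concerns the resolvent average in Hilbert spaces. There an average of resolvents is the resolvent of some maximal monotone operator, and Bartz et al. [3] determined many properties which this operator inherits. They did not consider whether it keeps the form "continuous mapping plus normal cone of $C$". It need not. If $C=[0,1]$, $A_1=0$, and $A_2=5$, then $\frac12(R_{A_1}+R_{A_2})$ equals $\frac12$ on $[1,5]$, whereas every $R_A$ takes each interior value only once. For convex functions the averaged object is the proximal average [4], which Goebel [5] extended to saddle functions. Wang and Bauschke [6] studied a Bregman version in $\mathbb R^n$, in which the proximal mappings themselves are averaged and convexity may be lost.

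In this paper we determine when (1.4) is always solvable, for $\dim C\ge2$ (Theorem 3.1). We do the same for (1.5) when $C$ also has an extreme point modulo its lineality space, as do all finite-dimensional sets, all bounded sets, and all cones (Theorem 3.2). In Euclidean spaces the answer singles out the mixed complementarity problems. Finally, for Lipschitz mappings in Hilbert spaces, with a uniform bound on the Lipschitz constant of $A$, we settle (1.5) for every $C$ (Theorem 3.4). The families are not assumed to have a common solution.

## 2. Preliminaries

The space $E$ is reflexive. The mapping $J$ is the gradient of $q=\frac12\|\cdot\|^2$ and is a continuous bijection whose inverse is norm-to-weak continuous. Also, $d(x,y)\ge(\|x\|-\|y\|)^2$, and $d(x,y)>0$ for $x\ne y$.

Let $Y$ be the closed linear span of $C-C$, and put $\dim C=\dim Y$. Let
$$Z=\{z\in Y:C+\mathbb Rz=C\},\qquad Z^\perp=\{p\in Y^*:p|_Z=0\}.$$
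The point $R_A\xi$ depends only on the restrictions to $Y$ of $\xi$ and of the values of $A$. The restriction map $E^*\to Y^*$ has a continuous right inverse by the Bartle-Graves theorem [7]. When dealing with $R_A$, we may therefore regard all functionals as elements of $Y^*$. With the cone of *inward* normals
$$N(x)=\{p\in Y^*:\langle y-x,p\rangle\ge0,\ \forall y\in C\}\subset Z^\perp,$$
we have
$$R_A\xi=x\iff \xi\in(J+A)x-N(x). \tag{2.1}$$
If $x=\sum\lambda_ix_i$ with $x_i\in C$, then every $p\in N(x)$ vanishes on each $x_i-x$. Hence $N(x)\subset N(x_i)$.

We call $x_0\in C$ a *vertex* if $x_0\pm u\in C$ implies $u\in Z$. We call $C$ a *dual lattice cone* if $C=x_0+K$ for a closed convex cone $K$, and the order given by $K^*=N(x_0)$ makes $Z^\perp$ a vector lattice with norm continuous lattice operations.

A nonempty closed convex subset $C$ of a Hilbert space is an *obstacle set* if
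$$C=x_0+\{y\in Y:\Phi y\ge\psi\ \text{a.e.}\}, \tag{2.2}$$
where $\Phi:Y\to L^2(\mu)$ is a bounded linear surjection and $\psi$ is measurable with values in $[-\infty,\infty)$.

If $J$ is affine on $C$, then $d(x,y)$ is a nonnegative quadratic form in $x-y$ for $x,y\in C$. In that case
$$d\text{ is convex on }C\times C,\qquad q(x)-q(y)=\langle x-y,Jy\rangle+\tfrac12d(x,y). \tag{2.3}$$

**Lemma 2.1** (see [8]). *Let $f$ satisfy (A1)–(A4) on a nonempty closed convex subset of a smooth, strictly convex and reflexive Banach space. Then (1.2) has exactly one solution, and*
$$d(R_f\xi,R_f\eta)\le\langle R_f\xi-R_f\eta,\xi-\eta\rangle. \tag{2.4}$$

**Lemma 2.2** (Krein-Šmulian, see [9]). *Let $P$ be a closed convex cone in a Banach space $V$ with $P-P=V$. There is $c>0$ such that every $v\in V$ is a difference of two elements of $P$ of norm at most $c\|v\|$.*

**Lemma 2.3** (see [10, Section 1.b]). *Let $V$ be a Banach lattice. Suppose that, for some $c>0$,*
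$$c^{-1}\sum\|a_j\|^2\le\Big\|\sum a_j\Big\|^2\le c\sum\|a_j\|^2$$
*for all finite disjoint families $\{a_j\}$. Then $V$ is isomorphic, as a Banach lattice, to $L^2(\mu)$ for a direct sum $\mu$ of finite measures.*

**Lemma 2.4.** *If $y_k\to y$ and $d(x_k,y_k)\to0$, then $x_k\to y$.*

*Proof.* We have $\|x_k\|\to\|y\|$ and $\phi(x_k,y_k)\le2d(x_k,y_k)\to0$. Every weak cluster point $z$ of $\{x_k\}$ thus satisfies $\phi(z,y)=0$, so $z=y$. The Kadec-Klee property gives the conclusion. □

Fix weights $\lambda_1,\dots,\lambda_N$. Give $E^N$ the norm $(\sum\lambda_i\|x_i\|^2)^{1/2}$ and the pairing $\sum\lambda_i\langle x_i,b_i\rangle$. Its duality mapping acts coordinatewise, and we keep the symbols $J,q,d$ for this space. For $X=(x_i)$ and $x\in C$, put
$$\bar X=\sum\lambda_ix_i,\qquad D(x)=\{X\in C^N:\bar X=x\}.$$
Given $f_i$ satisfying (A1)–(A4), let
$$F(X,W)=\sum\lambda_if_i(x_i,w_i),\qquad G(X,W)=F(X,W)+\langle W-X,JX\rangle.$$
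By Lemma 2.1, there is a unique $X(x)\in D(x)$ such that
$$G(X(x),W)\ge0,\quad\forall W\in D(x). \tag{2.5}$$

**Lemma 2.5.** *Let $J$ be affine on $C$, let $A_i$ be continuous and monotone, and put $R=\sum\lambda_iR_{A_i}$ and $f_i(x,y)=\langle y-x,A_ix\rangle$.*

(1) *If $R\xi=R\eta$, then $R_{A_i}\xi=R_{A_i}\eta$ for all $i$.*

(2) *If $B:C\to Y^*$ is continuous and $RBx=x$ on $C$, then $A=B-J$ is monotone and $R_A=R$.*

(3) *Suppose that $\operatorname{dist}(X,D(x_k))\to0$ whenever $x_k\to x$ in $C$ and $X\in D(x)$. Then $X(\cdot)$ is continuous.*

*Proof.* Averaging (2.4) gives
$$\sum\lambda_id(R_{A_i}\xi,R_{A_i}\eta)\le\langle R\xi-R\eta,\xi-\eta\rangle. \tag{2.6}$$
This proves (1); compare [3, Corollary 1.10].

By (2.3) and (2.6), $d(x,y)\le\langle x-y,Bx-By\rangle$, so $A$ is monotone. Let $x=R_A\xi$ and $x_i=R_{A_i}Bx$. Then $Bx-\xi\in N(x)\subset N(x_i)$, and (2.1) gives $R_{A_i}\xi=x_i$. Thus $R\xi=x$, which proves (2).

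For (3), let $x_k\to x$, $X=X(x)$, and $X_k=X(x_k)$, and choose $W_k\in D(x_k)$ with $W_k\to X$. Write $\mathbf BW=((J+A_i)w_i)$. By (2.5) and monotonicity,
$$d(W_k,X_k)\le\langle W_k-X_k,\mathbf BW_k\rangle.$$
Since $\mathbf BW_k\to\mathbf BX$, the sequence $\{X_k\}$ is bounded. Its weak cluster points lie in $D(x)$, so by (2.5) the upper limit of the right side is at most $0$. Now apply Lemma 2.4 to each coordinate. □

The next lemma is a form of the Riesz-Kantorovich formula [9].

**Lemma 2.6.** *Let $C=x_0+K$ for a closed convex cone $K$, and suppose that $K^*$ makes $Z^\perp$ a vector lattice. For $y\in K$ and $b_i\in Z^\perp$,*
$$\max\Big\{\sum\lambda_i\langle y_i,b_i\rangle:y_i\in K,\ \sum\lambda_iy_i=y\Big\}=\Big\langle y,\bigvee_ib_i\Big\rangle. \tag{2.7}$$
*The same holds with $\min$ and $\bigwedge$.*

*Proof.* The inequality $\le$ is clear. The right side is sublinear in $(b_i)$. By the Hahn-Banach theorem, it has a linear minorant $(c_i)\mapsto\sum\lambda_i\ell_i(c_i)$ which is exact at the given point. Testing with nonpositive tuples and with constant tuples shows that $\ell_i\ge0$ on $K^*$ and $\sum\lambda_i\ell_i=\langle y,\cdot\rangle$. Hence $0\le\lambda_i\ell_i\le\langle y,\cdot\rangle$ on $K^*$, and $\ell_i$ is bounded by Lemma 2.2.

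By reflexivity and the bipolar theorem, $\ell_i$ is represented by some $y_i\in K$. Adding an element of $Z$ to $y_1$ gives $\sum\lambda_iy_i=y$. The last assertion follows by changing signs. □

**Lemma 2.7.** *Let $C=x_0+K$ for a closed convex cone $K$. Let $e_k\in K$ be unit vectors, and let $c_k\to0$ in $Y^*$ with $\langle e_j,c_k\rangle>0$ for all $j,k$. After passing to a subsequence, there are $t_k\downarrow0$ and a continuous monotone $A$ such that*
$$(J+A)x_0=0,\qquad (J+A)(x_0+t_ke_k)=c_k.$$

*Proof.* Choose the subsequence so that $\sum\|c_k\|<\infty$ and
$$\delta_k=\min_{j\le k}\langle e_j,c_k-c_{k+1}\rangle>0.$$
Let $M=1+2\sup\|c_k\|$. Choose $t_k\downarrow0$ so fast that $Mt_{k+1}\le t_k\delta_k/4$ and that $\eta_k=J(x_0+t_ke_k)-Jx_0$ has norm at most $\min\{2^{-k},\delta_1/4,\dots,\delta_k/4\}$.

Put $\beta_k=(c_k-\eta_k)-(c_{k+1}-\eta_{k+1})$. Then $\|\beta_k\|\le M$ and $\sum\|\beta_k\|<\infty$. Moreover, $\langle t_je_j,\beta_k\rangle$ is at least $t_k\delta_k/2$ for $j\le k$ and at most $t_k\delta_k/4$ for $j>k$. Let $h_k$ be a continuous nondecreasing function equal to $0$ on $(-\infty,t_k\delta_k/4]$ and to $1$ on $[t_k\delta_k/2,\infty)$. The mapping
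$$Ax=-Jx_0+\sum_kh_k(\langle x-x_0,\beta_k\rangle)\beta_k$$
is continuous and monotone. The series vanishes at $x_0$, and at $x_0+t_je_j$ it equals $\sum_{k\ge j}\beta_k=c_j-\eta_j$. □

## 3. Main Results

**Theorem 3.1.** *Let $C$ be a closed convex subset, with $\dim C\ge2$, of a uniformly smooth and strictly convex Banach space with the Kadec-Klee property. The following are equivalent.*

(a) *For all weights and all $f_1,\dots,f_N$ satisfying (A1), (A2), (A3′), and (A4), some $f$ satisfying (A1)–(A4) solves (1.4).*

(b) *For any continuous affine monotone $A_1,A_2$, some $f$ satisfying (A1)–(A4) has $JR_f=\frac12(JR_{A_1}+JR_{A_2})$.*

(c) *$J$ is affine on $C$.*

*Proof.* Clearly (a) implies (b). We first show that (b) implies (c). Put $m(u,v)=J^{-1}(\frac12Ju+\frac12Jv)$. If $u,v\in C$ and $\langle u-v,w\rangle>d(u,v)$, set $\beta=w-Ju+Jv$. The affine monotone mapping
$$Ax=-Jv+\frac{\langle x-v,\beta\rangle}{\langle u-v,\beta\rangle}\,\beta$$
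satisfies $R_A0=v$ and $R_Aw=u$.

Now let $u_i,v_i\in C$ with $\langle u_i-v_i,w\rangle>0$ for $i=1,2$. Apply this construction to both pairs with a large positive multiple of $w$. By (b) and (2.4),
$$\langle m(u_1,u_2)-m(v_1,v_2),w\rangle\ge0.$$
For $p\in C$, take $(u_1,v_1)=(u,v)$ and $(u_2,v_2)=(p+t(u-p),\,p+t(v-p))$, and let $t\downarrow0$. Since $w$ is arbitrary subject to $\langle u-v,w\rangle>0$, we get
$$m(u,p)-m(v,p)\in\mathbb R_+(u-v). \tag{3.1}$$
In particular, $m(u,p)=p+\theta(u,p)(u-p)$ for $u\neq p$, with a scalar $\theta(u,p)$. The symmetry of $m$ gives $\theta(u,p)+\theta(p,u)=1$.

If $u,v,p$ are not collinear, (3.1) forces $\theta(u,p)=\theta(v,p)$. Call this number $\theta_p$, and define $\theta_u,\theta_v$ in the same way. Any two of the three numbers have sum $1$, so all equal $\frac12$. Every pair of distinct points of $C$ belongs to such a triple. Thus $J$ preserves midpoints in $C$, and continuity gives (c).

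Next we show that (c) implies (a). Put $\Delta(W)=q(W)-q(\bar W)$. By (2.3), $\Delta(W)=\frac12\sum\lambda_id(w_i,\bar W)$ is convex on $C^N$. In analogy with the proximal average [4, 5], define
$$f(x,y)=\min_{W\in D(y)}\{F(X(x),W)+\Delta(W)\}-\Delta(X(x)). \tag{3.2}$$
The function $F(X(x),\cdot)+q$ has weakly compact sublevel sets in $C^N$. Hence the minimum is attained and $f(x,\cdot)$ is lower semicontinuous. It is convex because $\Delta$ is convex, so (A4) holds. The inequality
$$F(X,W)+q(W)-q(X)\ge G(X,W) \tag{3.3}$$
and (2.5) give (A1). Taking $W=X(y)$ in (3.2) and exchanging $x$ and $y$ gives (A2).

For (A3), let $x_t=(1-t)x+tz$, $X=X(x)$, $X_t=X(x_t)$, and $U=(z,\dots,z)$. Since $(1-t)X+tU\in D(x_t)$,
$$\begin{aligned}0&\le(1-t)G(X_t,X)+tG(X_t,U)\\&\le-(1-t)\big[d(X_t,X)+G(X,X_t)\big]-tG(U,X_t).\end{aligned}$$
Both $G(X,\cdot)$ and $G(U,\cdot)$ have continuous affine minorants, so $X_t$ stays bounded as $t\downarrow0$. Its weak cluster points lie in $D(x)$, where the weakly lower semicontinuous function $G(X,\cdot)$ is nonnegative. Therefore $d(X_t,X)\to0$, and $X_t\to X$ by Lemma 2.4. If $W$ attains the minimum in (3.2), then (A3′) gives
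$$f(x_t,y)\le F(X_t,W)+\Delta(W)-\Delta(X_t)\longrightarrow f(x,y).$$

Finally, fix $\xi$ and put $X=(R_{f_i}\xi)$ and $x=\bar X$. Then $G(X,W)\ge\langle\bar W-x,\xi\rangle$ on $C^N$. Hence $X=X(x)$, and (3.3) yields
$$f(x,y)+q(y)-q(x)\ge\langle y-x,\xi\rangle.$$
Replace $y$ by $x+t(y-x)$, use (A1) and (A4), divide by $t$, and let $t\downarrow0$. We obtain $x=R_f\xi$. Since $J$ is affine on $C$, this is (1.4). □

**Theorem 3.2.** *Let $E$ and $C$ be as in Theorem 3.1, and suppose that $C$ has a vertex. The following are equivalent.*

(a) *For all weights and all continuous monotone $A_1,\dots,A_N:C\to E^*$, some continuous monotone $A:C\to E^*$ solves (1.5).*

(b) *Statement (a) holds for $N=2$ and $\lambda_1=\lambda_2=\frac12$.*

(c) *$J$ is affine on $C$, and $C$ is a dual lattice cone.*

*Proof.* Clearly (a) implies (b). Assume (b). By Theorem 3.1, $J$ is affine on $C$, so (1.5) reads $R_A=\frac12(R_{A_1}+R_{A_2})$. Let $x_1,x_2\in C$ have midpoint $x$, and put $b_i=(J+A_i)x_i$. By (2.1) and Lemma 2.5(1),
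$$\big(b_1-N(x_1)\big)\cap\big(b_2-N(x_2)\big)=(J+A)x-N(x) \tag{3.4}$$
whenever the left side is nonempty. By choosing constant mappings $A_i$, we can prescribe $b_1$ and $b_2$ arbitrarily. Let $x_0$ be a vertex and $P=N(x_0)$.

First we prove that $P-P=Z^\perp$. Given $a\in Z^\perp$, take $A_1=0$, $A_2=a$, and $\xi=(J+A)x_0$. Then $R_{A_1}\xi=x_0+u$ and $R_{A_2}\xi=x_0-u$ for some $u$, and $u\in Z$ because $x_0$ is a vertex. As $N(x_0\pm u)=P$, (2.1) gives
$$J(x_0+u)-J(x_0-u)-a\in P-P.$$
Evaluating at $2u$ gives $d(x_0+u,x_0-u)=0$. Hence $u=0$ and $a\in P-P$.

Next we prove that $C-x_0$ is a cone. Let $x\in C$ and $n\in N(x)$, and write $n=p-p'$ with $p,p'\in P$. Both $0$ and $n$ belong to $(n-N(x))\cap(p-P)$. By (3.4), $n$ is a difference of two elements of $N(\frac12(x+x_0))$. Thus $\langle x-x_0,n\rangle=0$, and so $n\in P$.

Suppose that $y\in Y$ and $x_0+y\notin C$, and let $x$ be the point of $C$ nearest to $x_0+y$. Then $n=J(x-x_0-y)$ lies in $N(x)$, so $n\in P$ and $\langle y,n\rangle=-\|x-x_0-y\|^2<0$. Consequently
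$$C=x_0+K,\qquad K=\{y\in Y:\langle y,p\rangle\ge0,\ \forall p\in P\}.$$
For any translated cone,
$$N(x_0+y)=\{p\in K^*:\langle y,p\rangle=0\},\quad y\in K. \tag{3.5}$$

Now take $x_1=x_2=x_0$ and $b_1,b_2\in Z^\perp$ in (3.4). The left side is the set of common lower bounds of $b_1,b_2$ for the order given by $P$. It is nonempty because $P-P=Z^\perp$, and (3.4) shows that it has a largest element. Also $P\cap(-P)=\{0\}$ in $Y^*$. Hence $Z^\perp$ is a vector lattice.

To prove that the lattice operations are continuous, let $v_k\to v$ in $Z^\perp$. It suffices to show that $0\wedge v_k\to0\wedge v$ along a subsequence. Since $P$ is closed, this is clear if infinitely many $v_k$ lie in $P\cup(-P)$. So assume that $v_k^+\ne0$ and $v_k^-\ne0$ for all $k$.

For each $k$, choose $y\in K$ on which both $v_k^+$ and $v_k^-$ are positive. The minimum form of Lemma 2.6, applied to $(0,v_k)$, gives $y=\frac12(y_1+y_2)$ with $y_i\in K$ and $\langle y_1,v_k^-\rangle=\langle y_2,v_k^+\rangle=0$. Normalizing, we obtain unit vectors $e_{1,k},e_{2,k}\in K$ with
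$$\langle e_{1,k},v_k^-\rangle=\langle e_{2,k},v_k^+\rangle=0,\qquad\langle e_{i,k},|v_k|\rangle>0. \tag{3.6}$$
The functional $p=\sum2^{-k}|v_k|/\||v_k|\|\in P$ is positive on every $e_{i,k}$. By Lemma 2.2, $v_k-v=c_{2,k}-c_{1,k}$ with $c_{i,k}\in P$ and $c_{i,k}\to0$. After adding $p/k$ to both terms, we have $\langle e_{i,j},c_{i,k}\rangle>0$ for all $i,j,k$.

Apply Lemma 2.7 twice, and add the constant $v$ to the second mapping. Along a subsequence we get points $x_{i,k}=x_0+t_{i,k}e_{i,k}\to x_0$ and continuous monotone $A_1,A_2$ with
$$\begin{aligned}(J+A_1)x_0&=0,&(J+A_1)x_{1,k}&=c_{1,k},\\(J+A_2)x_0&=v,&(J+A_2)x_{2,k}&=c_{1,k}+v_k.\end{aligned}$$
By (3.5) and (3.6), the infimum $c_{1,k}+(0\wedge v_k)$ belongs to the left side of (3.4) for the pair $x_{1,k},x_{2,k}$. It is then the largest element of that set. The same reasoning applies to the pair $x_0,x_0$. Therefore
$$(J+A)\Big(\frac{x_{1,k}+x_{2,k}}2\Big)=c_{1,k}+(0\wedge v_k),\qquad(J+A)x_0=0\wedge v.$$
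The continuity of $J+A$ gives $0\wedge v_k\to0\wedge v$. This proves (c).

Finally, assume (c) and write $C=x_0+K$. For $x\in C$, let $(x_i)=X(x)$ and $b_i=(J+A_i)x_i$. By (2.5),
$$\sum\lambda_i\langle w_i-x_i,b_i\rangle\ge0,\quad\forall(w_i)\in D(x). \tag{3.7}$$
Moving $x_i$ by $\lambda_jz$ and $x_j$ by $-\lambda_iz$, with $z\in Z$, shows that $b_i-b_j\in Z^\perp$. Define
$$Bx=b_1+\bigwedge_i(b_i-b_1). \tag{3.8}$$
By (3.7) and Lemma 2.6, $\sum\lambda_i\langle x_i-x_0,b_i-Bx\rangle=0$. Each term is nonnegative, so $b_i-Bx\in N(x_i)$ by (3.5). Thus $R_{A_i}Bx=x_i$ and $\sum\lambda_iR_{A_i}Bx=x$.

It remains to prove that $B$ is continuous. By Lemma 2.6, the support function of $D(x)-(x_0,\dots,x_0)$ at $(c_i)\in(Y^*)^N$ equals
$$\Big\langle x-x_0,\ c_1+\bigvee_i(c_i-c_1)\Big\rangle$$
if all $c_i-c_1$ lie in $Z^\perp$, and equals $+\infty$ otherwise. The map $(c_i)\mapsto c_1+\bigvee(c_i-c_1)$ is continuous and positively homogeneous, so its norm is at most $\gamma\|(c_i)\|$ for some $\gamma$. By separation,
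$$\operatorname{dist}(X,D(x'))\le\gamma\|x-x'\|,\quad\forall X\in D(x),\ x'\in C.$$
Lemma 2.5(3) shows that $X(\cdot)$, and hence $B$, is continuous. Lemma 2.5(2) now gives (a). □

The restriction $\dim C\ge2$ was used only to prove that $J$ is affine, so it is not needed in Hilbert spaces.

**Corollary 3.3.** *Let $E$ be uniformly smooth and strictly convex with the Kadec-Klee property, and consider property (a) of Theorem 3.2.*

(1) *It fails for every bounded $C$ with $\dim C\ge2$.*

(2) *If $\dim E\ge2$, it holds for $C=E$ if and only if $E$ is a Hilbert space.*

(3) *In a Euclidean space, it holds if and only if*
$$C=x_0+Z+\mathbb R_+e_1+\dots+\mathbb R_+e_m,$$
*where $m\ge0$ and $e_1,\dots,e_m$ are linearly independent modulo the subspace $Z$.*

*Proof.* In each case $C$ has a vertex; for bounded sets this is the Krein-Milman theorem in the weak topology. A bounded cone is a point, which gives (1). The mapping $J$ is linear exactly in Hilbert spaces, which gives (2). By Yudin's theorem [9], a closed cone makes a finite-dimensional space a vector lattice exactly when it is generated by a basis. Passing to the dual basis gives (3). □

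The sets in (3) are, in suitable affine coordinates, the constraint sets of mixed complementarity problems. For Lipschitz mappings we can dispense with the vertex, by a different argument.

**Theorem 3.4.** *Let $C$ be any nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. The following are equivalent.*

(a) *For all weights $\lambda_1,\dots,\lambda_N$ and every $L\ge0$, there is $\kappa$ with the following property: for all $L$-Lipschitz monotone $A_i:C\to H$, some $\kappa$-Lipschitz monotone $A:C\to H$ satisfies $R_A=\sum\lambda_iR_{A_i}$.*

(b) *There is $\kappa$ such that, for every $a\in H$, some $\kappa$-Lipschitz monotone $A_a:C\to H$ satisfies*
$$R_{A_a}\xi=\tfrac12P_C(\xi+a)+\tfrac12P_C(\xi-a),\quad\forall\xi\in H.$$

(c) *$C$ is an obstacle set.*

*Proof.* After translating $C$ and projecting all mappings onto $Y$, we may assume that $0\in C$ and $H=Y$. The constant mappings $\pm a$ show that (a) implies (b).

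Assume (b). We construct a lattice from the symmetric sets $S(x)=\{u:x\pm u\in C\}$. For $x\in C$ and $\xi=x+A_ax$, we have $P_C(\xi\pm a)=x\pm u$ for some $u=u(x,a)$. Adding the variational inequalities for these two projections gives
$$\langle A_ax,y-x\rangle+\langle a-u,w-u\rangle\le0,\quad\forall y\in C,\ w\in S(y). \tag{3.9}$$
The case $y=x$ shows that $u(x,a)=P_{S(x)}a$. Hence $u(x,a)$ is both the maximizer in, and the gradient with respect to $a$ of,
$$g(x,a)=\max_{u\in S(x)}\big\{\langle a,u\rangle-\tfrac12\|u\|^2\big\}.$$
With $w=u(y,a)$, (3.9) becomes
$$e(x,y):=g(x,a)-g(y,a)-\langle A_ax,y-x\rangle\ge\tfrac12\|u(x,a)-u(y,a)\|^2.$$
On the other hand, $e(x,y)+e(y,x)\le\kappa\|x-y\|^2$. It follows that $\|u(x,a)-u(y,a)\|\le\sqrt\kappa\|x-y\|$, and therefore
$$|g(x,a)-g(y,a)-g(x,a')+g(y,a')|\le\sqrt\kappa\,\|x-y\|\,\|a-a'\|. \tag{3.10}$$
For $z=(1-s)x+sy$ with $s\in[0,1]$, estimating $(1-s)e(z,x)+se(z,y)$ also gives
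$$0\le g(z,a)-(1-s)g(x,a)-sg(y,a)\le\kappa\|x-y\|^2. \tag{3.11}$$

Put
$$\iota(p)=\inf_{x\in C}\langle p,x\rangle,\qquad Q=\{p:\iota(p)>-\infty\},\qquad V_0=Q-Q.$$
As $t\to\infty$,
$$t^{-1}g(x,ta)\longrightarrow\sigma(x,a):=\sup_{u\in S(x)}\langle a,u\rangle.$$
The function $\sigma(x,\cdot)$ is even and subadditive, and $\sigma(x,p)\le\langle p,x\rangle-\iota(p)$ for $p\in Q$. So it is finite on $V_0$. For $a\in V_0$, (3.11) shows that $\sigma(\cdot,a)$ is affine on $C$, and (3.10) passes to $\sigma$. Since $\mathbb R_+(C-C)$ is a dense subspace, there is a unique $M(a)\in H$ with
$$\sigma(x,a)=\sigma(0,a)+\langle M(a),x\rangle, \tag{3.12}$$
and $M$ is even and $\sqrt\kappa$-Lipschitz on $V_0$.

Next we prove that $Q$ makes $V_0$ a vector lattice with $|a|=M(a)$. Since $\frac12(x-y)\in S(\frac12(x+y))$,
$$\sigma(x,a)+\sigma(y,a)\ge\langle a,x-y\rangle. \tag{3.13}$$
Taking $y=0$ and using both signs of $a$ shows that $M(a)\pm a\in Q$. Conversely, let $b\pm a\in Q$. For $u\in S(x)$,
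$$2\langle b,x\rangle-2\langle a,u\rangle=\langle b-a,x+u\rangle+\langle b+a,x-u\rangle\ge\iota(b-a)+\iota(b+a),$$
so $b-M(a)\in Q$. For $a=p\in Q$, let $\langle p,y\rangle\to\iota(p)$ in (3.13). Together with the upper bound for $\sigma$, this gives
$$\sigma(x,p)=\langle p,x\rangle-\iota(p). \tag{3.14}$$
Hence $M(p)=p$, and $Q\cap(-Q)=\{0\}$ because $M$ is even. Thus $M(a)$ is the least upper bound of $a$ and $-a$, as claimed.

Moreover, $\iota$ is additive on $Q$. Given $p,p'\in Q$ and $\varepsilon>0$, choose $x\in C$ with $\langle p,x\rangle<\iota(p)+\varepsilon$. By (3.14), some $u\in S(x)$ satisfies $\langle p',x-u\rangle<\iota(p')+\varepsilon$, and also $\langle p,x-u\rangle<\iota(p)+2\varepsilon$. So $\iota(p+p')\le\iota(p)+\iota(p')$. The reverse inequality is trivial.

Extend $M$ by continuity to the closure $V$ of $V_0$, ordered by $\overline Q$. The extension is even and fixes $\overline Q$, so this cone is pointed. Also $M(a)\pm a\in\overline Q$. If $b\pm a\in\overline Q$, approximating $b+a$ and $b-a$ from $Q$ gives $b-M(a)\in\overline Q$. So $V$ is a vector lattice with Lipschitz lattice operations.

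If $0\le a\le b$, then $a=a^+-(a-b)^+$, so $\|a\|$ is at most a fixed multiple of $\|b\|$. Splitting into positive and negative parts, we find $c$ such that $|a|\le|b|$ implies $\|a\|\le c\|b\|$. Hence $b\mapsto\sup\{\|a\|:|a|\le|b|\}$ is an equivalent lattice norm. For disjoint $a_j$, the modulus of $\sum\pm a_j$ does not depend on the signs, while the mean of $\|\sum\pm a_j\|^2$ over all signs is $\sum\|a_j\|^2$. Lemma 2.3 therefore gives a lattice isomorphism $\Psi:L^2(\mu)\to V$.

Its adjoint $\Phi:H\to L^2(\mu)$ is surjective. By separation, $C=\Phi^{-1}(O)$, where
$$O=\Big\{h\in L^2(\mu):\int h\,\Psi^{-1}p\,d\mu\ge\iota(p),\ \forall p\in Q\Big\}.$$
The set $O$ is closed, contains $0$, and satisfies $O+L^2_+(\mu)\subset O$.

We claim that $O$ is stable under minima. Let $h,h'\in O$ and $p\in Q$. Approximate $\Psi(1_{\{h\le h'\}}\Psi^{-1}p)$ by $p_k\in Q$. Replacing $p_k$ by $p_k\wedge p$, we may assume that $p-p_k\in Q$. Then
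$$\int(h\wedge h')\Psi^{-1}p\,d\mu=\lim_k\int\big[h\Psi^{-1}p_k+h'\Psi^{-1}(p-p_k)\big]d\mu\ge\iota(p)$$
by the additivity of $\iota$.

On each finite piece of $\mu$, let $\psi$ be the essential infimum of $O$. Suppose that $h\in L^2(\mu)$ and $h\ge\psi$. Then $h$ vanishes outside countably many pieces. On their union, $\psi$ is the a.e. limit of a decreasing sequence of nonpositive functions $h_k\in O$. The functions $h\vee h_k\in O$ lie between $h$ and $h^+$, and converge to $h$ by dominated convergence. Thus $O=\{h:h\ge\psi\}$, which proves (c).

Finally, assume (c). Since $0\in C$, we may take $x_0=0$ in (2.2) by changing $\psi$. Adjoin one atom for each vector of an orthonormal basis of $\ker\Phi$, with $\psi=-\infty$ on these atoms. This makes $\Phi$ an isomorphism.

For $x\in C$, let $(x_i)=X(x)$, $h_i=\Phi x_i$, and $b_i=x_i+A_ix_i=\Phi^*\beta_i$. By (2.5), inequality (3.7) holds. For $i\neq j$, put
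$$s=\min\{(\beta_i-\beta_j)^+,\,h_i-\psi\}\in L^2_+(\mu).$$
Replacing $h_i$ by $h_i-\lambda_js$ and $h_j$ by $h_j+\lambda_is$ gives another element of $D(x)$. By (3.7), $\int(\beta_j-\beta_i)s\,d\mu\ge0$, so $s=0$. Hence $h_i=\psi$ a.e. on the set where $\beta_i>\min_j\beta_j$. Therefore
$$Bx=\Phi^*\big(\min_j\beta_j\big) \tag{3.15}$$
satisfies $b_i-Bx\in N(x_i)$, that is, $R_{A_i}Bx=x_i$.

Let $\gamma=(1+L)\|\Phi\|\|\Phi^{-1}\|(\min\lambda_i)^{-1/2}$. By (3.15) and (2.6),
$$\|Bx-Bx'\|^2\le\gamma^2\|X(x)-X(x')\|^2\le\gamma^2\langle x-x',Bx-Bx'\rangle.$$
So $B$ is $\gamma^2$-Lipschitz, and Lemma 2.5(2) gives (a) with $\kappa=\gamma^2+1$. □

*Remark 3.5.* Every obstacle set also has property (a) of Theorem 3.2. Formula (3.15) applies to all continuous monotone $A_i$, so only the hypothesis of Lemma 2.5(3) has to be checked. Let $(x_i)\in D(x)$, $h_i=\Phi x_i$, $h=\Phi x$, and $h'=\Phi x'$ with $x'\in C$. Put $\rho_i=(h_i-\psi)/(h-\psi)$ where $-\infty<\psi<h$, and $\rho_i=1$ elsewhere. Then $0\le\rho_i\le1/\lambda_i$, and the functions $h_i+\rho_i(h'-h)$ represent an element of $D(x')$ which tends to $(x_i)$ as $x'\to x$.

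In particular, $\{x\in\ell^2:x_n\ge-1\text{ for all }n\}$ has this property without being a translated cone. So the vertex cannot be omitted from Theorem 3.2. For merely continuous mappings, we do not classify the sets without a vertex.

*Remark 3.6.* The continuous and the Lipschitz problems have different answers even for cones. The cone of nonnegative distributions in $H^{-1}(0,1)$ has as its dual the positive cone of $H^1_0(0,1)$, where the lattice operations are continuous [11]. It therefore satisfies the conditions of Theorem 3.2. It is not an obstacle set: $H^1_0(0,1)$ has unbounded order intervals, whereas the functionals bounded below on an obstacle set lie in $\Phi^*L^2_+(\mu)$, whose order intervals are bounded.

## References

[1] H. Zegeye and N. Shahzad, "A hybrid scheme for finite families of equilibrium, variational inequality and fixed point problems," *Nonlinear Analysis*, vol. 74, no. 1, pp. 263–272, 2011.

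[2] S. Wang and C. Zhou, "New iterative scheme for finite families of equilibrium, variational inequality, and fixed point problems in Banach spaces," *Fixed Point Theory and Applications*, vol. 2011, Article ID 372975, 2011.

[3] S. Bartz, H. H. Bauschke, S. M. Moffat, and X. Wang, "The resolvent average of monotone operators: dominant and recessive properties," *SIAM Journal on Optimization*, vol. 26, 2016; arXiv:1505.02718.

[4] H. H. Bauschke, R. Goebel, Y. Lucet, and X. Wang, "The proximal average: basic theory," *SIAM Journal on Optimization*, vol. 19, pp. 766–785, 2008.

[5] R. Goebel, "The proximal average for saddle functions and its symmetry properties with respect to partial and saddle conjugacy," *Journal of Nonlinear and Convex Analysis*, vol. 11, pp. 1–11, 2010.

[6] X. Wang and H. H. Bauschke, "The Bregman proximal average," *SIAM Journal on Optimization*, vol. 32, 2022; arXiv:2108.11440.

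[7] R. G. Bartle and L. M. Graves, "Mappings between function spaces," *Transactions of the American Mathematical Society*, vol. 72, pp. 400–413, 1952.

[8] W. Takahashi and K. Zembayashi, "Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces," *Nonlinear Analysis*, vol. 70, no. 1, pp. 45–57, 2009.

[9] C. D. Aliprantis and R. Tourky, *Cones and Duality*, vol. 84 of *Graduate Studies in Mathematics*, American Mathematical Society, Providence, RI, USA, 2007.

[10] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II: Function Spaces*, Springer, Berlin, Germany, 1979.

[11] M. Marcus and V. J. Mizel, "Every superposition operator mapping one Sobolev space into another is continuous," *Journal of Functional Analysis*, vol. 33, pp. 217–229, 1979.
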